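# Quadratic Precision for Local and Global Pareto Sets of Generic Mappings in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovison (SIAM J. Optim., 21 (2011), pp. 463–490) proved that the singular set and the Pareto critical set of a smooth mapping can be approximated with quadratic precision in Hausdorff distance, provided certain minors of the Jacobian vanish transversally. We prove quadratic precision for these two sets, for the stable Pareto critical set, and for the set of global Pareto optima. The result holds for an open and dense set of mappings, with any number of variables and objectives, under constraints, and with singularities of any corank. Interpolation of degree $\ell$ gives order $\ell+1$, and piecewise linear approximations of optimal size are obtained. The main step shows that generic Pareto sets move at most linearly under $C^{1,1}$ perturbations. This fails for $C^{1,\beta}$ with $\beta<1$.

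## 1. Introduction

### 1.1. Optimality with several objectives

We consider the simultaneous maximization of the components of a smooth mapping $u=(u_1,\dots,u_m)$ on a compact set $W\subset\mathbb R^n$. Inequalities between vectors are meant componentwise.

**Definition 1.1.** A point $x\in W$ is a *weak Pareto optimum*, $x\in P(u)$, if no $y\in W$ satisfies $u(y)>u(x)$. It is a *strict Pareto optimum*, $x\in P^s(u)$, if no $y\in W\setminus\{x\}$ satisfies $u(y)\ge u(x)$. Restricting $y$ to some neighborhood of $x$ defines the sets $L(u)$ and $L^s(u)$ of weak and strict *local* optima.

The usual Pareto optima lie between the strict and the weak ones. For our mappings the three sets have the same closure, so Hausdorff distance does not distinguish them.

### 1.2. The need for estimates on the optimal sets

The singular continuation method of Lovison [13] approximates the singular set $\Sigma$, the Pareto critical set $\theta$ and the stable critical set $\theta_S$ from derivatives sampled on a tessellation of size $\delta$. Its convergence theorems give the error $O(\delta^2)$ for $\Sigma$ and $\theta$ in a simplex where selected minors of $Du$ have regular and transversal zero levels. Estimates for general regular zero sets are due to Allgower and Georg [1]. Boissonnat and Wintraecken [3] strengthened them to isotopy and Fréchet distance, also for manifolds with boundary.

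Two limitations remain. First, the hypothesis on the minors, described as generic in [13], fails on an open set of mappings for $n=m=4$ (Example 4.1). Second, the estimates concern first order necessary conditions. They do not locate the points where a branch stops being locally optimal or is overtaken by a distant branch.

Later work treats global convergence [14] and consistent interpolation of nondominated samples [9]. Liu, Absil and Chen [12] give error bounds for two objectives when every weighted sum has a unique nondegenerate optimum. Generic stratification theorems are known for $\theta$ [6] and for local optima [18, 15]. To our knowledge, no quadratic estimate has been proved for the local or global optima of generic nonconvex mappings.

### 1.3. Global analysis and set-wise precision

Our main result, Theorem 3.4, removes both limitations. For an open and dense set of mappings, gradients and Hessians at the vertices of any fine tessellation determine $\Sigma$, $\theta$, $\theta_S$ and $P$ up to $O(\delta^2)$. This accuracy is attained with $O(\delta^{-d})$ simplexes of dimension $d=\min(\dim W,m-1)$, and that count cannot be lowered in general. Unlike [13], we interpolate the derivatives themselves rather than the minors.

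The proof has two steps. We first show that these sets generically move in a Lipschitz way when polynomials are added to $u$. We then observe that, seen from a candidate optimum, any error is trapped between two quadratic polynomials. No classification of singularities is needed.

For semialgebraic data, the first step is close to the Sard theorem of Ioffe [10] and to the generic continuity results of Daniilidis and Pang [5]. To reach an open set of smooth mappings we adapt Tougeron's genericity argument and the Thom–Mather homotopy method (see [17]) to a contact equivalence of the kind studied by Damon [4]. Freezing a perturbation and then solving a fixed point problem is a familiar device from implicit function theorems [7]. The use of smooth parametrizations for piecewise polynomial approximation follows Yomdin [19].

## 2. The framework

Let $K\subset\mathbb R^n$ be a compact convex polytope with nonempty interior. Let
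$$W=\{x\in\mathbb R^n:\ g_j(x)=0\ (j\le p_0),\quad g_j(x)\ge0\ (p_0<j\le p)\}\subseteq K$$
be nonempty, where the $g_j$ are polynomials. We assume that the gradients of the active constraints are linearly independent at each point of $W$. Boxes, balls and spheres are examples. The points with a given set of active constraints form a manifold, called a *stratum*. We assume $m\ge2$ and $\dim W\ge1$, and put $d=\min(\dim W,m-1)$. The space $C^\infty(K,\mathbb R^m)$ carries its usual topology.

Let $T_x$ be the tangent cone of $W$ at $x$. For a field $J$ of $m\times n$ matrices set
$$\Sigma[J]=\{x\in W: J(x)(\operatorname{span}T_x)\ne\mathbb R^m\},\qquad
\theta[J]=\{x\in W:\text{no }w\in T_x\text{ has }J(x)w>0\}.$$
The *singular set* is $\Sigma(u)=\Sigma[Du]$ and the *Pareto critical set* is $\theta(u)=\theta[Du]$. Every $w\in T_x$ is the initial velocity of a curve in $W$, so $P\subseteq L\subseteq\theta$.

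We use Smale's notion of stability, as in [13]. A curve in $W$ is *admissible* if every $u_i$ has positive derivative along it. A point $x\in\theta$ is *stable*, $x\in\theta_S(u)$, if for each neighborhood $V$ of $x$ all admissible curves starting sufficiently near $x$ remain in $V$. We have
$$L^s(u)\subseteq\theta_S(u).\tag{2.1}$$
Indeed, for $x\in L^s$ the function $\min_i(u_i(y)-u_i(x))$ vanishes at $x$ and increases along admissible curves. On the intersection of $W$ with any small sphere around $x$ it is bounded above by a negative constant.

We write $d_{\mathcal H}$ for Hausdorff distance. It is $0$ if both sets are empty and $\infty$ if exactly one is. An *$N$-polyhedron* is a union of at most $N$ possibly degenerate $d$-simplexes with vertices in $K$. Unless stated otherwise, $X$ denotes any of $\Sigma,\theta,L,P$.

Besides the standard theorems of Sard, Whitney and Tarski–Seidenberg, we use the following results.

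* **Preparation** (Malgrange; [8, Ch. IV]). Let $\mathcal N$ be a finitely generated module over the smooth germs in the variables $(y,w)$. Let $\mathfrak m_w$ be the maximal ideal of the germs in $w$. If $\mathcal N/\mathfrak m_w\mathcal N$ is finite dimensional, then $\mathcal N$ is finitely generated over the germs in $w$.
* **Parametrization** (Yomdin–Gromov; [16]). For every $r$, a bounded semialgebraic set $Y$ is a finite union of images of open cubes of dimension at most $\dim Y$, under $C^r$ maps with bounded derivatives up to order $r$.
* **Curve selection** ([2, Ch. 8]). If $Y$ is semialgebraic and $x\in\overline Y$, there is a curve $\zeta$, analytic near $0$, with $\zeta(0)=x$ and $\zeta(t)\in Y$ for small $t>0$.

### 2.1. Mappings of finite type

For $y\in W$ let $\mathcal E_y$ be the ring of smooth germs on $\mathbb R^n$ at $y$, with maximal ideal $\mathfrak m$. Choose coordinates $z$ centered at $y$ whose first $p'$ entries are the active constraints. The fields
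$$z_1\partial_1,\dots,z_{p'}\partial_{p'},\ \partial_{p'+1},\dots,\partial_n\tag{2.2}$$
generate the germs of vector fields $\eta$ such that $Dg_j\,\eta$ is a multiple of $g_j$ for each $j$. For $c\in\mathbb R^m$, let $\mathcal T_y(u,c)\subseteq\mathcal E_y^m$ be the submodule generated by the derivatives of $u$ along (2.2) and by the vectors $(u_i-c_i)e_i$.

For any submodule $\mathcal T\subseteq\mathcal E_y^m$,
$$\dim\mathcal E_y^m/(\mathcal T+\mathfrak m^{k+1}\mathcal E_y^m)\le k\quad\Longrightarrow\quad\mathfrak m^k\mathcal E_y^m\subseteq\mathcal T.\tag{2.3}$$
Indeed, two consecutive terms of the chain $\mathcal T+\mathfrak m^j\mathcal E_y^m$, $0\le j\le k+1$, must coincide, and Nakayama's lemma applies. Hence "$\operatorname{codim}\mathcal T_y(u,c)>k$" is an algebraic condition on the $(k+1)$-jet of $u-c$. In particular it does not depend on how $u$ is extended outside $K$.

Fix $p'\le n$. Let $Y_k$ be the real algebraic set of $(k+1)$-jets of germs $f:(\mathbb R^n,0)\to(\mathbb R^m,0)$ for which $\mathcal T(f):=\mathcal T_0(f,0)$ has codimension greater than $k$.

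**Lemma 2.1.** *The codimension of $Y_k$ tends to infinity with $k$.*

*Proof.* Let $\Gamma$ be a real $m\times n$ matrix all of whose minors are nonzero, for instance $\Gamma_{ij}=1/(i+j)$. Put $F(z)=\Gamma(z_1^e,\dots,z_n^e)^\top$ with $e\geq1$. The module $\mathcal T(F)$ contains the vectors $z_j^e\Gamma_{\cdot j}$ and $F_ie_i$.

These vectors span $\mathbb C^m$ at each $z\in\mathbb C^n\setminus\{0\}$. Indeed, suppose $z$ has $s$ nonzero coordinates. Then fewer than $s$ of the $F_i(z)$ vanish, and the corresponding rows of $\Gamma$ are independent on those $s$ columns. By the Nullstellensatz, the maximal minors of this family of vectors generate an ideal containing a power of $\mathfrak m$. By Cramer's rule, $\mathcal T(F)$ has finite codimension.

Now let $f$ be a polynomial mapping of degree less than $e$ with $f(0)=0$. The mappings $t^e(f+F)(z/t)$ tend to $F$ as $t\to0$, so by (2.3) their modules have finite codimension for small $t>0$. Dilations preserve the fields (2.2) up to constants. Hence $\mathcal T(f+F)$ has finite codimension. Taking $e$ large, we see that every jet has a representative of finite codimension.

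Choose such a representative for one jet in each irreducible component $Y$ of $Y_k$, and let $k'>k$ exceed all their codimensions. The preimages of the components $Y$ in the space of $(k'+1)$-jets are irreducible and cover $Y_{k'}$. None of them is contained in $Y_{k'}$. Thus $\operatorname{codim}Y_{k'}>\operatorname{codim}Y_k$. ∎

Fix $k\geq1$ with $\operatorname{codim}Y_k>n$ for all $p'\le n$. Let $A$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $(m+1)(k+2)$, with a Euclidean norm and closed balls $B_\rho$ centered at $0$. By Hermite interpolation, elements of $A$ realize arbitrary $(k+1)$-jets at any $m+1$ distinct points.

**Definition 2.2.** The mapping $u$ is of *finite type* if, for every $c\in\mathbb R^m$,

* (F1) $\operatorname{codim}\mathcal T_y(u,c)\le k$ for all $y\in W$;
* (F2) the set $Z(c)=\{y\in W:\mathcal T_y(u,c)\ne\mathcal E_y^m\}$ has at most $m$ points.

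**Lemma 2.3.** *For every $u$, the mapping $u+a$ is of finite type for almost every $a\in A$.*

*Proof.* Write $v=u+a$. Since $\mathcal T_y(v,c)\supseteq\mathcal T_y(v,v(y))$, it suffices to check (F1) for $c=v(y)$. Cover each stratum by countably many charts as above. For $y$ in the stratum, consider the $(k+1)$-jet of $v-v(y)$ in the coordinates $z-z(y)$. This is a submersive function of $(y,a)$. The preimage of $Y_k$ is therefore a finite union of manifolds of dimension less than $\dim A$, and its projection to $A$ is null.

By Nakayama's lemma, a point $y$ of a stratum $S$ lies in $Z(c)$ exactly when there are a nonempty $I\subseteq\{1,\dots,m\}$ and a unit vector $\lambda\in\mathbb R^I$ with
$$v_i(y)=c_i\quad(i\in I),\qquad\sum_{i\in I}\lambda_iDv_i(y)|_{T_yS}=0 .$$
These are $|I|+\dim S$ equations, and $(y,\lambda)$ has $|I|+\dim S-1$ degrees of freedom. Impose such equations at $m+1$ distinct points with a common unknown $c\in\mathbb R^m$. The system is submersive in $a$, so its solutions form a manifold of dimension $\dim A+m-(m+1)$. Its projection to $A$ is null. There are finitely many choices of strata and index sets, which proves (F2). ∎

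### 2.2. Equivalence along paths

For $x,x'\in W$ write $(u,x)\sim(v,x')$ if there are a diffeomorphism $h$ between neighborhoods of $W$, with $h(W)=W$ and $h(x)=x'$, and smooth functions $\kappa_i>0$ such that
$$v_i(h(y))-v_i(x')=\kappa_i(y)\,(u_i(y)-u_i(x)),\qquad y\in W,\quad i=1,\dots,m .$$
Then $Dh(x)T_x=T_{x'}$, and $Dv_i(x')Dh(x)=\kappa_i(x)Du_i(x)$ on $T_x$. Consequently
$$x\in X(u)\iff x'\in X(v).\tag{2.4}$$

A *path through $u$* is a family $u_\tau(y)$, smooth on $\mathbb R\times\mathbb R^n$, with $u_0=u$ on $K$. The next statement is a form of the special curve lemma of [11].

**Lemma 2.4.** *If $v_l\to u$ in $C^\infty(K,\mathbb R^m)$, there are a subsequence $v_{l_j}$ and a path through $u$ with $u_{2^{-j}}=v_{l_j}$ on $K$.*

*Proof.* Choose $l_j$ with $\|v_{l_j}-u\|_{C^j}\le2^{-j^2}$. Choose a smooth $\chi$ supported in $(3/4,5/4)$ with $\chi(1)=1$. The series $u+\sum_{j\ge1}\chi(2^j\tau)(v_{l_j}-u)$ converges with all derivatives on $[-1,1]\times K$. Extend its sum by Whitney's theorem. ∎

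**Proposition 2.5.** *Let $u$ be of finite type and let $u_\tau$ be a path through $u$. There are $\rho>0$ and maps $\Phi_\tau,\Psi_\tau$ into $\mathbb R^n\times A$, defined on a fixed neighborhood of $W\times B_{2\rho}$ for small $|\tau|$, jointly smooth and equal to the identity at $\tau=0$, with the following properties.*

1. *Let $(x,a)\in W\times B_{2\rho}$. If $\Phi_\tau(x,a)=(x',a')$, then $(u+a,x)\sim(u_\tau+a',x')$. If $\Psi_\tau(x,a)=(x',a')$, then $(u_\tau+a,x)\sim(u+a',x')$.*
2. *$\Phi_\tau\Psi_\tau=\Psi_\tau\Phi_\tau=\mathrm{id}$ on $W\times B_\rho$.*

*Proof.* Put $w=(c,a,\tau)$ and $U(y,w)=u_\tau(y)+a(y)-c$. We first find smooth $b(w)\in A$, $\eta(y,w)\in\mathbb R^n$ and scalars $\mu_i(y,w),\nu_j(y,w)$ such that, near $W\times u(W)\times\{0\}\times\{0\}$,
$$\partial_\tau U_i+b_i(w)(y)+D_yU_i\,\eta=\mu_iU_i,\qquad Dg_j\,\eta=\nu_jg_j\qquad\text{for all }i,j.\tag{2.5}$$

Fix $w_0=(c_0,0,0)$. For $y\in W$, consider the $\mathbb R^m$-valued germs at $(y,w_0)$. Let $\mathcal N_y$ be their quotient by the submodule generated by the $U_ie_i$ and the derivatives of $U$ along (2.2). Then
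$$\mathcal N_y/\mathfrak m_w\mathcal N_y=\mathcal E_y^m/\mathcal T_y(u,c_0).$$
For $y\notin Z(c_0)$, Nakayama's lemma gives $\mathcal N_y=0$. By (F1), (F2) and the preparation theorem, $\mathcal N=\bigoplus_{y\in Z(c_0)}\mathcal N_y$ is finitely generated over the germs in $w$. By (2.3) and Hermite interpolation, $A$ maps onto $\mathcal N/\mathfrak m_w\mathcal N$. Hence $A$ generates $\mathcal N$ over the germs in $w$.

It follows that there is a single germ $b(w)\in A$ for which $\partial_\tau U+b(w)$ vanishes in every $\mathcal N_y$. With this $b$, system (2.5) is solvable near each $(y,w_0)$. The system is affine in the unknowns and contains none of their derivatives. A finite partition of unity in $y$ therefore gives a solution near $W\times\{w_0\}$. A second one, in $c$, gives the required solution.

For fixed $c$, consider the differential equations
$$\frac{da}{d\tau}=b(c,a,\tau),\qquad\frac{dy}{d\tau}=\eta(y,c,a,\tau).$$
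By compactness, solutions exist for a uniform time when $(y,c,a)$ starts near $W\times u(W)\times\{0\}$. Along them (2.5) reads $dU_i/d\tau=\mu_iU_i$ and $dg_j/d\tau=\nu_jg_j$. The first equation of the system does not involve $y$. So, for given $c$ and $a(0)$, the flow in $y$ is a diffeomorphism that preserves $W$ and multiplies each $U_i$ by a positive smooth function.

Define $\Phi_\tau(x,a)$ by fixing $c=(u+a)(x)$ and flowing $(x,a)$ from time $0$ to time $\tau$. Define $\Psi_\tau(x,a)$ by fixing $c=(u_\tau+a)(x)$ and flowing from time $\tau$ to time $0$. On these particular trajectories $U$ vanishes identically, so $c$ is also the value of the new mapping at the end point. Both assertions follow. ∎

### 2.3. The structure of Pareto sets under polynomial perturbations

**Definition 2.6.** Let $C\ge1$. The mapping $u$ is *$C$-regular* if the following hold for each $X\in\{\Sigma,\theta,L,P\}$.

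* (R1) If $a_0\in B_{1/C}$ and $x\in X(u+a_0)$, there is a $C$-Lipschitz map $s:B_{1/C}\to W$ with $s(a_0)=x$ and $s(a)\in X(u+a)$ for all $a$.
* (R2) For each integer $N\ge C$ there is an $N$-polyhedron $\Pi$ with $d_{\mathcal H}(\Pi,X(u))\le CN^{-2/d}$.
* (R3) $\theta_S(u)\subseteq L(u)$.

Let $\mathcal G$ be the set of mappings having a neighborhood whose members are all $C$-regular with the same $C$.

**Theorem 2.7 (Regularity is generic).** *The set $\mathcal G$ is open and dense in $C^\infty(K,\mathbb R^m)$. Moreover, for every smooth $u$, we have $u+a\in\mathcal G$ for almost every $a\in A$.*

*Proof.* Openness holds by definition, and density follows from the last assertion. Put $r=n+3$ and
$$G_X(u)=\{(x,a)\in W\times A: x\in X(u+a)\}.$$
An *atlas* for $(u,X)$ is a finite family of $C^r$ maps $(\xi,\pi):Q\to W\times A$ with the following properties. Each $Q$ is a closed cube of dimension at most $\dim A+d$. The images of the open cubes lie in $G_X(u)$ and cover $G_X(u)\cap(W\times B_{\rho_1})$ for some $\rho_1>0$. The atlas is *transversal* if $0$ is a regular value of each $\pi$ on every open face of $Q$, including its interior.

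*Step 1: mappings of finite type have atlases.* For a polynomial mapping $q$, the set $G_X(q)$ is semialgebraic. If $x\in X(q+a)$ lies in a stratum $S$, then $D(q+a)(x)|_{T_xS}$ is not onto. For fixed $x$, this condition on $a$ has codimension $\max(\dim S-m+1,0)$. Hence
$$\dim G_X(q)\le\dim A+d .$$

Let $u$ be of finite type. Polynomials are dense, so Lemma 2.4 gives a path through $u$ such that $q=u_\tau$ is polynomial on $K$ for arbitrarily small values of $\tau$. Apply Proposition 2.5 to this path and fix such a small $\tau$. Parametrize $G_X(q)\cap(W\times B_\rho)$ with order $r+1$, so that the maps extend as $C^r$ maps to the closed cubes. Compose them with $\Psi_\tau$. By (2.4) and Proposition 2.5, the result is an atlas for $(u,X)$ with $\rho_1=\rho/2$.

*Step 2: transversal atlases are typical.* Since $r>d$, Sard's theorem shows that almost every $a_0$ is a regular value of all the maps $\pi$ on all faces. If also $|a_0|<\rho_1$, the maps $(\xi,\pi-a_0)$ form a transversal atlas for $(u+a_0,X)$.

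Let $\mathcal G_0$ be the set of mappings of finite type with transversal atlases for all four $X$. By Lemma 2.3 and a countable covering, $u+a\in\mathcal G_0$ for every smooth $u$ and almost every $a$. It remains to prove $\mathcal G_0\subseteq\mathcal G$.

*Step 3: moving the parametrization.* Let $u\in\mathcal G_0$, and let $u_\tau$ be any path through $u$, with associated maps $\Phi_\tau,\Psi_\tau$. Take one map $(\xi,\pi)$ of a transversal atlas. The fiber $M=\pi^{-1}(0)$ is a compact $C^r$ manifold with corners of dimension at most $d$, possibly empty. The subset $M^\circ=M\cap\operatorname{int}Q$ is dense in it. On $\Omega=\{z\in Q:|\pi(z)|\le\rho'\}$, with $\rho'<\min(\rho,\rho_1)$ small, put
$$(\xi_\tau,\pi_\tau)=\Phi_\tau\circ(\xi,\pi).$$

At each $z_0\in M$ choose a right inverse of $D\pi(z_0)$ whose range is parallel to the open face containing $z_0$. This range is parallel to all faces meeting a small neighborhood of $z_0$. Glue these inverses by a partition of unity and shrink $\rho'$. We obtain a smooth field $V(z)$ of linear maps, with ranges tangent to the faces, such that $\|D\pi\,V-I\|\le1/2$ on $\Omega$.

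For small $(a,\tau)$ consider
$$\frac{dz}{dt}=V\,(D\pi_\sigma V)^{-1}\,(a-\tau\,\partial_\sigma\pi_\sigma)\Big|_{\sigma=t\tau},\qquad0\le t\le1 .$$
This field is of class $C^{r-1}$ and tangent to the faces. Its flow therefore preserves $Q$ and $\operatorname{int}Q$ in both time directions. Along solutions, $\frac d{dt}\pi_{t\tau}(z(t))=a$.

A solution with $\pi_{t\tau}(z(t))=ta$ satisfies $|\pi(z(t))|\le|a|+O(|\tau|)<\rho'/2$, so it cannot leave $\Omega$. Thus $z(0)\mapsto z(1)$ is defined on $M$ and maps $M^\circ$ bijectively onto $\{z\in\Omega\cap\operatorname{int}Q:\pi_\tau(z)=a\}$. Set $\gamma(z(0),a,\tau)=\xi_\tau(z(1))$. This map is $C^2$ in all its variables, and for all small $(a,\tau)$
$$X(u_\tau+a)=\bigcup\gamma(M^\circ,a,\tau),\tag{2.6}$$
the union being taken over the atlas. The inclusion $\supseteq$ follows from (2.4). Conversely, let $x\in X(u_\tau+a)$. Then $\Psi_\tau(x,a)$ lies in $G_X(u)\cap(W\times B_{\rho'})$, so it equals $(\xi,\pi)(z)$ for some map of the atlas and some $z\in\Omega\cap\operatorname{int}Q$. Applying $\Phi_\tau$ gives $(x,a)=(\xi_\tau,\pi_\tau)(z)$.

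*Step 4: $u_\tau$ is $C$-regular, with one $C$ for all small $\tau$.* Property (R1) follows from (2.6) with $s=\gamma(z,\cdot,\tau)$.

For (R2), write each $M$ as a finite union of $C^2$ images of closed cubes of dimension at most $d$, and compose with $\gamma(\cdot,0,\tau)$. The resulting maps have uniformly bounded second derivatives. By (2.6), the union of their images is $\overline{X(u_\tau)}$. Linear interpolation on a regular triangulation of step $1/l$ uses $O(l^d)$ simplexes and has error $O(l^{-2})$. This gives (R2).

For (R3), let $x\notin L(u_\tau)$. We have $(u_\tau,x)\sim(u+a',x')$ with $a'=O(\tau)$. The path used in Step 1 then gives $(u+a',x')\sim(q,x'')$ with $q$ polynomial. By (2.4), $x''$ lies in the closure of $\{y\in W:q(y)>q(x'')\}$. Select an analytic curve there and carry it back by the equivalences. We obtain a smooth curve $\zeta$, lying in $W$ for small $t\geq 0$, with $\zeta(0)=x$ and
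$$u_{\tau,i}(\zeta(t))-u_{\tau,i}(x)=t^{k_i}\omega_i(t),\qquad k_i\ge1,\quad\omega_i\text{ smooth},\quad\omega_i(0)>0 .$$
So $\zeta$ is admissible on some interval $(0,t_0]$. Admissible curves starting arbitrarily near $x$ therefore reach the fixed point $\zeta(t_0)\ne x$, and $x\notin\theta_S(u_\tau)$.

*Step 5.* Suppose $u\in\mathcal G_0\setminus\mathcal G$. Then there are $v_l\to u$ such that $v_l$ is not $l$-regular. By Lemma 2.4 a subsequence lies on a path through $u$. Since $C$-regularity implies $l$-regularity for $l\ge C$, this contradicts Step 4. ∎

## 3. Numerical translation

### 3.1. The algorithm

Take any triangulation of $K$ by simplexes of diameter at most $\delta$, and an integer $\ell\ge1$. Nothing is assumed about the shape of the simplexes or their position relative to $\Sigma$. For $\ell=1$ the data below are those of the second order algorithm of [13].

**Algorithm 1.** *Approximation of the singular, critical, stable and globally optimal sets.*

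1. Evaluate $Du$ and $D^2u$ at the Lagrange nodes of degree $\ell$. Let $\widehat J$ and $\widehat H$ be their continuous piecewise polynomial interpolants.
2. Set $\widehat\Sigma=\Sigma[\widehat J]$ and $\widehat\theta=\theta[\widehat J]$.
3. Let $\widehat\theta_S$ consist of the points $x\in\widehat\theta$ having a neighborhood in which no $y\in W$ satisfies
$$\Delta_1(x,y):=\widehat J(x)(y-x)+\tfrac12\widehat H(x)[y-x,y-x]>0 .$$
4. Let $\widehat P$ consist of the points $x\in\widehat\theta_S$ for which no $y\in W$ satisfies
$$\Delta_2(x,y):=\widehat J(x)(y-x)+\int_0^1(1-t)\,\widehat H(x+t(y-x))[y-x,y-x]\,dt>0 .$$
5. For each of these four sets $\widehat X$, let $\widehat X_N$ be an $N$-polyhedron nearest to it in Hausdorff distance.

The integral splits into finitely many integrals of polynomials with semialgebraic end points. Hence the four sets are semialgebraic. A nearest $N$-polyhedron exists by compactness, and its vertices are characterized by a semialgebraic condition. Steps 2–5 can therefore be carried out by real quantifier elimination, with no further evaluation of $u$.

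### 3.2. Analysis of perturbations

**Lemma 3.1.** *Let $u$ be $C$-regular, let $0<t\le1/C$, and let $\alpha:W\to B_t$ be continuous. If*
$$\{x\in W:x\in X(u+\alpha(x))\}\ \subseteq\ Y\ \subseteq\ \bigcup_{a\in B_t}X(u+a),$$
*then $d_{\mathcal H}(Y,X(u))\le Ct$.*

*Proof.* By (R1), each point of $X(u+a)$ is within $C|a|$ of $X(u)$. Conversely, let $x_0\in X(u)$, and take $s$ from (R1) with $s(0)=x_0$. By Brouwer's theorem, $\alpha\circ s:B_t\to B_t$ has a fixed point $a$. The point $x=s(a)$ lies in $X(u+a)=X(u+\alpha(x))$. Hence $x\in Y$, and $|x-x_0|\le Ct$. ∎

Let $\varepsilon>0$, and let $J$ be a continuous matrix field with $\|J-Du\|_\infty\le\varepsilon$. For $x\in W$ define $\alpha^\pm(x)\in A$ by
$$\alpha^\pm(x)(y)=(J(x)-Du(x))(y-x)\pm2\varepsilon|y-x|^2(1,\dots,1)^\top ,$$
and put $u_x^\pm=u+\alpha^\pm(x)$. The maps $\alpha^\pm$ are continuous, and $|\alpha^\pm|\le C_0\varepsilon$ with $C_0$ depending only on $K$ and $A$. Since $Du_x^\pm(x)=J(x)$,
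$$x\in\Sigma[J]\iff x\in\Sigma(u^\pm_x),\qquad x\in\theta[J]\iff x\in\theta(u_x^\pm).\tag{3.1}$$

**Lemma 3.2.** *Let $x\in W$, and suppose that $\Delta(x,\cdot):W\to\mathbb R^m$ satisfies*
$$\big|\Delta(x,y)-(u(y)-u(x))-(J(x)-Du(x))(y-x)\big|\le\varepsilon|y-x|^2\tag{3.2}$$
*for all $y\in W$.*

1. *If $x\in P(u_x^+)$, then no $y\ne x$ has $\Delta(x,y)\ge0$, and no $y$ has $\Delta(x,y)>0$.*
2. *If no $y$ has $\Delta(x,y)>0$, then $x\in P(u_x^-)$.*

*The same holds with $L$ in place of $P$ when $y$ is restricted throughout to a sufficiently small neighborhood of $x$.*

*Proof.* By (3.2), $\Delta(x,x)=0$, and for $y\ne x$
$$u_x^-(y)-u_x^-(x)<\Delta(x,y)<u_x^+(y)-u_x^+(x).\qquad∎$$

**Theorem 3.3 (Linear stability).** *Let $u\in\mathcal G$. There is a constant $\mathsf C$, uniform in a neighborhood of $u$, such that*
$$d_{\mathcal H}(X(v),X(u))\le\mathsf C\,\|v-u\|_{C^{1,1}},\qquad X\in\{\Sigma,\theta,L,L^s,P,P^s\},$$
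*for every $v\in C^{1,1}(K,\mathbb R^m)$ with $\|v-u\|_{C^{1,1}}<1/\mathsf C$. The same holds for the usual local and global Pareto optima. Moreover,*
$$\overline{P^s(u)}=\overline{P(u)},\qquad\overline{L^s(u)}=\overline{\theta_S(u)}=\overline{L(u)}.\tag{3.3}$$

*Proof.* Take a small $\varepsilon>\|v-u\|_{C^{1,1}}$, and put $J=Dv$ and $\Delta(x,y)=v(y)-v(x)$. Since $K$ is convex, Taylor's formula gives (3.2). We apply Lemma 3.1 with $\alpha=\alpha^+$ and $t=C_0\varepsilon$.

For $\Sigma$ and $\theta$ its hypothesis follows from (3.1). By Lemma 3.2, it also holds for $X=P$ and any $Y$ with $P^s(v)\subseteq Y\subseteq P(v)$, and likewise for the local sets. In each case $d_{\mathcal H}(Y,X(u))\le CC_0\varepsilon$.

Taking $v=u$ and $\varepsilon\to0$ shows that the strict optima of $u$ are dense in the weak ones. Together with (2.1) and (R3), this proves (3.3). Letting $\varepsilon\downarrow\|v-u\|_{C^{1,1}}$ now gives all the stated estimates. ∎

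The mapping $v$ need not be generic. In particular, the theorem gives a convergence rate for any surrogate model whose $C^{1,1}$ error is known.

### 3.3. Convergence analysis

**Theorem 3.4 (Precision of order $\ell+1$ for $\Sigma$, $\theta$, $\theta_S$ and $P$).** *Let $u$ belong to the open and dense set $\mathcal G$, and let $\ell\ge1$. There are $\mathsf C,\delta_0>0$, uniform in a neighborhood of $u$, such that for every triangulation of size $\delta\le\delta_0$ and each $X\in\{\Sigma,\theta,\theta_S,P\}$,*
$$d_{\mathcal H}(\widehat X,X(u))\le\mathsf C\,\delta^{\ell+1},\qquad
d_{\mathcal H}(\widehat X_N,X(u))\le\mathsf C\,(\delta^{\ell+1}+N^{-2/d})\quad(N\ge\mathsf C).$$
*In particular, $\ell=1$ and $N=\lceil\delta^{-d}\rceil$ give piecewise linear approximations of all four sets with error $O(\delta^2)$.*

*Proof.* Lagrange interpolation on a simplex reproduces polynomials of degree $\ell$, and its operator norm for the supremum norm is an affine invariant. Subtracting Taylor polynomials, we obtain
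$$\|\widehat J-Du\|_\infty,\ \|\widehat H-D^2u\|_\infty\le\varepsilon:=c(n,m,\ell)\,(1+\|u\|_{C^{\ell+3}})\,\delta^{\ell+1}.$$
Use $J=\widehat J$ in the definition of $\alpha^\pm$, and choose $\delta_0$ so that $C_0\varepsilon\le1/C$.

For $\Delta_1$, the left side of (3.2) is at most $\frac\varepsilon2|y-x|^2+O(|y-x|^3)$. So (3.2) holds for $y$ near $x$. For $\Delta_2$, Taylor's formula with integral remainder bounds it by $\frac\varepsilon2|y-x|^2$ for all $y\in W$. From (3.1), Lemma 3.2 and $P\subseteq L\subseteq\theta$ we get
$$x\in L(u_x^+)\ \Rightarrow\ x\in\widehat\theta_S\ \Rightarrow\ x\in L(u_x^-),\qquad
x\in P(u_x^+)\ \Rightarrow\ x\in\widehat P\ \Rightarrow\ x\in P(u_x^-).$$
By these implications, (3.1) and Lemma 3.1, the sets $\widehat\Sigma,\widehat\theta,\widehat\theta_S,\widehat P$ are within Hausdorff distance $CC_0\varepsilon$ of $\Sigma,\theta,L,P$ respectively. By (3.3) we may replace $L$ with $\theta_S$. This proves the first estimate.

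Let $\Pi$ be the polyhedron given by (R2). By the minimality of $\widehat X_N$,
$$d_{\mathcal H}(\widehat X_N,X(u))\le d_{\mathcal H}(\Pi,\widehat X)+d_{\mathcal H}(\widehat X,X(u))\le CN^{-2/d}+2\,d_{\mathcal H}(\widehat X,X(u)).\qquad∎$$

### 3.4. Explicit polytopes for the first order sets

On a box, or more generally when $W=K$ with affine constraints, linear inequalities suffice for $\Sigma$ and $\theta$. Take $\ell=1$.

For $\theta$, let $\Lambda=\{\lambda\ge0:|\lambda|_1=1\}$ and let $R_x$ be the polar cone of $T_x$. For $\Sigma$, let $\Lambda=\{|\lambda|_1=1\}$ and $R_x=\{0\}$. By the separation theorem, $x\in X[J]$ exactly when $J(x)^\top\lambda\in R_x$ for some $\lambda\in\Lambda$.

Divide $\Lambda$ into simplexes $\sigma$ of diameter at most $\delta$. For each simplex $F$ of the tessellation, of any dimension, let $R_F$ be the value of $R_x$ on its relative interior. Choose a vertex $(x_0,\lambda_0)$ of $F\times\sigma$ and set
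$$E(x,\lambda)=(\widehat J(x)-\widehat J(x_0))^\top(\lambda-\lambda_0).$$
The function $\widehat J(x)^\top\lambda-E(x,\lambda)$ is affine on $F\times\sigma$. Let $\widetilde X$ be the union of the projections to $W$ of the polytopes
$$\Big\{(x,\lambda)\in F\times\sigma:\ \operatorname{dist}_\infty\big(\widehat J(x)^\top\lambda-E(x,\lambda),R_F\big)\le\max_{F\times\sigma}|E|_\infty\Big\}.$$

**Proposition 3.5.** *For $u\in\mathcal G$ and $X\in\{\Sigma,\theta\}$, we have $d_{\mathcal H}(\widetilde X,X(u))=O(\delta^2)$.*

*Proof.* By construction $\widehat X\subseteq\widetilde X$, so Theorem 3.4 gives one direction. The maximum of $|E|_\infty$ is attained at a vertex, where $\widehat J=Du$, and is therefore $O(\delta^2)$. Also $R_F\subseteq R_x$ for $x\in F$. Thus each $x\in\widetilde X$ admits $\lambda\in\Lambda$ and $e=O(\delta^2)$ with $Du(x)^\top\lambda-e\in R_x$. Then $x\in X(u+a)$ for $a(y)=-\lambda\,(e\cdot y)/|\lambda|^2$, and (R1) gives the other direction. ∎

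## 4. Examples

### 4.1. A persistent point of corank two

**Example 4.1.** On $W=K=[-1,1]^4$ let
$$u=(x_1,\ x_2,\ x_3x_4,\ x_1x_3+x_2x_4).$$
The Schur complement of the upper left $2\times2$ block of $Du$ is $\begin{pmatrix}x_4&x_3\\x_1&x_2\end{pmatrix}$, an invertible linear function of $x$. For every nearby mapping the Schur complement still vanishes at some interior point. There the Jacobian has rank two, so its determinant vanishes together with its differential. The regular value hypothesis of [13] thus fails on an open set of mappings. Theorem 3.4 applies on an open and dense part of that set.

### 4.2. Sharpness

Both of the following examples hold on open sets of mappings, hence for members of $\mathcal G$.

Let $2\le m\le n$, $d=m-1$ and $x=(x',x'')\in\mathbb R^d\times\mathbb R^{n-d}$. Consider
$$u^0(x)=\big(x',\ -x_1-\dots-x_d+\varphi(x)\big),\qquad D\varphi(0)=0,$$
on $W=[-b,b]^n\subset K=[-3b,3b]^n$, with $b$ small. For $u$ near $u^0$, the functions $z=(u_1,\dots,u_d,x'')$ are coordinates close to $x$. In them $u=(z',f(z))$, where $f$ is defined on the cube $[-2b,2b]^n$, which contains the image of $W$. On this cube $\partial_if<0$ for $i\le d$. At interior points of $W$ we have the following facts.

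* (a) If $z''$ is the unique maximizer of $f(z',\cdot)$, then $z\in P^s$. Indeed, $y'\ge z'$ gives $f(y)\le f(z',y'')\le f(z)$, with equality throughout only for $y=z$.
* (b) $z\in\Sigma$ exactly when $\partial_{z''}f(z)=0$.
* (c) If $z\in L$, then $z''$ is a local maximizer of $f(z',\cdot)$. Otherwise we could increase $f$ by moving $z''$, and then increase $z'$ slightly.

**Example 4.2 (The rate $N^{-2/d}$ is optimal).** Take $\varphi=-|x''-(|x'|^2,0,\dots,0)|^2$. For $u$ near $u^0$, the function $f$ is strictly concave in $z''$. By (a) and (b), the sets $\Sigma,\theta,\theta_S,P$ coincide in a fixed ball $B$ around $0$. There they form a graph $x''=\psi(x')$ with $D^2\psi_1\ge I$.

Let an $N$-polyhedron be at small Hausdorff distance $t$ from one of these sets. On its intersection with $\frac12B$, the function $\omega(x)=\psi_1(x')-x_{d+1}$ is $O(t)$. If $x,y\in\frac12B$ lie in the same simplex, then
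$$\tfrac14|x'-y'|^2\le\omega(x)+\omega(y)-2\omega\big(\tfrac{x+y}2\big)=O(t).$$
So the part of each simplex in $\frac12B$ projects to a subset of $\mathbb R^d$ of diameter $O(\sqrt t)$. The $t$-neighborhoods of these projections cover a fixed ball. Comparing volumes gives $t\ge cN^{-2/d}$ with $c>0$.

**Example 4.3 (The norm $C^{1,1}$ cannot be weakened to $C^{1,\beta}$).** Take $n=m=3$ and $\varphi=-x_3^4-x_1x_3^2-x_2x_3$. For $u$ near $u^0$ we have $\partial_3^4f\le-12$. The map $(\partial_3f,\partial_3^2f,\partial_3^3f)$ has a nondegenerate zero near the origin. For small $t>0$, let $z^t$ be the nearby point where it equals $(0,t^2,0)$.

By (c), interior points of $L(u)$ satisfy $\partial_3^2f\le0$. Hence $\operatorname{dist}(z^t,L(u))\ge ct^2$ with $c>0$. On the other hand,
$$f(z^t+se_3)-f(z^t)\le\tfrac12t^2s^2-\tfrac12s^4 .$$
Let $\chi\ge0$ be a smooth, compactly supported function equal to $1$ on $[-1,1]$. Define $v_t$ by subtracting $t^2s^2\chi(s/t)$ from $u_3$, where $s=x_3-z_3^t$. The increment above becomes negative for all $s\ne0$, so $z^t\in P^s(v_t)$ by (a). Therefore, for $X=L$ and $X=P$,
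$$d_{\mathcal H}(X(v_t),X(u))\ge ct^2,\qquad\text{while}\qquad\|v_t-u\|_{C^{1,\beta}}=O(t^{3-\beta}).$$
Theorem 3.3 thus fails in $C^{1,\beta}$ for every $\beta<1$.

## 5. Conclusions and perspectives

For generic mappings, quadratic precision holds for the whole hierarchy from the singular set down to the global Pareto optima, in every dimension. The order increases with the degree of interpolation. Neither the number of simplexes nor the norm in the stability estimate can be improved in general.

Two questions are left open.

**Cost.** Our bounds concern the sampled data, the accuracy and the size of the output. Steps 3–5 of Algorithm 1 rely on quantifier elimination, and we make no claim about their practical efficiency. By Lemma 3.1, any cheaper test satisfying the same two inclusions has the same order of accuracy. Section 3.4 gives such a test for $\Sigma$ and $\theta$.

**Topology.** We do not assert that the approximations are homeomorphic to the exact sets. An analogue of the isotopy theorem of [3] for $\theta_S$ and $P$ would complement Theorem 3.4.
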